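# BARRIER PARAMETERS OF SUM OF SQUARES CONES OVER EUCLIDEAN JORDAN ALGEBRAS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Papp, Collado and Alizadeh associated with every algebra $\mathbb A$ the cone of $\mathbb A$-positive semidefinite matrices of order $m$. We ask how small the parameter of a self-concordant barrier for this cone can be when $\mathbb A$ is a simple Euclidean Jordan algebra of rank $r$. In the known cases, $m=1$ and $r\le2$, the optimal parameter is $rm$. We prove that it equals $rm$ in no other case. It lies between $mr^2/12$ and $3mr^2$ when $m\ge r$, and for all $m,r\ge2$ it is at least $c\,mr^2/\lceil\log_m r\rceil$, with an absolute constant $c>0$. Thus, for $r\ge3$ and $m\ge2$, the barrier supplied by the semidefinite characterization is optimal up to a factor $O(\log r)$, and up to a constant if $m\ge r$. The first of these conclusions extends to sums of Jordan squares over every system of at least two linearly independent real analytic functions on a connected open set.

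## 1 Introduction

A constraint $f(x)\in K$ on a vector valued function can be approximated by requiring $f$ to be a *sum of squares* (SOS) with respect to a multiplication whose squares lie in $K$. Kojima and Muramatsu [7] did this for symmetric cones, using the multiplication of a Euclidean Jordan algebra. Papp, Collado and Alizadeh [11] (see also [10]) showed that such cones are semidefinite representable for every finite dimensional algebra $\mathbb A$. They also showed that the cones are linear images of the cones of *$\mathbb A$-positive semidefinite* (*$\mathbb A$-psd*) matrices, and proposed the design of efficient barriers for the latter.

Interior point methods can work with SOS cones directly [12]. Their standard iteration bound is proportional to the square root of the barrier parameter [8]. The semidefinite characterization of $\mathbb A$-psd matrices of order $m$ gives a log-determinant barrier with parameter $m\dim\mathbb A$. Three known results suggest that the dimension might be replaced by the rank.

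1. (Symmetric cones.) For $m=1$ we have the cone of squares of a Euclidean Jordan algebra. Güler and Tunçel [5] proved that its optimal parameter is the rank $r$.

2. (Second order cones.) Algebras of rank two can have arbitrarily large dimension. Nevertheless, Kapelevich, Coey and Vielma [6, Theorem 4.1] found a barrier with parameter $2m$ for their SOS cones.

3. (SOS matrices.) If real $r\times r$ matrices are multiplied by the Cracovian rule $UV^\top$, then the semidefinite characterization simplifies from order $mr^2$ to order $mr$ [11, Section 2.2], and so does the parameter.

Is the optimal parameter $rm$ for every Euclidean Jordan algebra? For $m\ge2$ and $r\ge3$ we know of no earlier bounds beyond the immediate ones, $rm$ and $m\dim\mathbb A$.

We show that for simple algebras the first two examples, together with $\mathbb A=\mathbb R$, are the only cases in which the answer is positive. From $m=2$ on, the parameter is governed by the *square* of the rank, up to at most a logarithmic factor. The bounds concern all logarithmically homogeneous self-concordant barriers, whether or not they can be evaluated efficiently.

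The proofs construct long chains of faces. Section 2 explains why this suffices. Section 3 gives an elementary chain, which determines the order of the parameter for $m\ge r$. Section 4 treats all $m\ge2$ by encoding systems of linear matrix equations in faces. Section 5 transfers the bounds to SOS functions, including the polynomials of [7].

## 2 Barrier Parameters and Chains of Faces

For a proper cone $K$, let $\nu(K)$ be the infimum of the parameters of its logarithmically homogeneous self-concordant barriers. We use three facts from [8, Chapter 2]. First, $\nu(K)=\nu(K^*)$. Moreover, if $F$ is a barrier with parameter $\nu$ and $y$ is interior to $K$, then

$$
F''(y)[h,h]\ge1\ \text{ if } y-h\notin K,\qquad F'(y)[z-y]\le\nu\ \text{ if } z\in K. \tag{1}
$$

Throughout, $(\mathbb A,\circ)$ is a simple Euclidean Jordan algebra of rank $r$. If $r\ge3$, then $\mathbb A$ is the algebra $\mathcal H_r(\mathbb F)$ of Hermitian matrices with $S\circ T=(ST+TS)/2$. Here $\mathbb F$ is $\mathbb R$, $\mathbb C$ or $\mathbb H$, or the octonions if $r=3$ [3, Chapter V]. For matrices we write $\langle S,T\rangle=\operatorname{Re}\operatorname{tr}(ST^*)$ and $\|S\|^2=\langle S,S\rangle$.

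The cone of $\mathbb A$-psd matrices is

$$
\mathcal P_m(\mathbb A)\stackrel{\rm def}{=}\operatorname{cone}\left\{(S_a\circ S_b)_{a,b=1}^m \;\middle|\; S_1,\dots,S_m\in\mathbb A\right\}.
$$

Let $\mathcal L_m(\mathbb A)$ be the space of quadratic forms

$$
(S_1,\dots,S_m)\mapsto\sum_{a,b}\langle X_{ab},S_a\circ S_b\rangle,\qquad X_{ab}=X_{ba}\in\mathbb A.
$$

This space contains the positive definite form $\sum_a\|S_a\|^2$, so $\mathcal P_m(\mathbb A)$ is closed and pointed. The cone contains $S^2vv^\top$ for all $S\in\mathbb A$ and $v\in\mathbb R^m$, so it spans the symmetric $\mathbb A$-matrices.

For a space $\mathcal L$ of quadratic forms, let $\mathcal L_+$ be the cone of its nonnegative members. Then $\mathcal P_m(\mathbb A)^*=\mathcal L_m(\mathbb A)_+$, and the log-determinant barrier gives

$$
\nu(\mathcal P_m(\mathbb A))\le m\dim\mathbb A\le3mr^2\qquad(r\ge3). \tag{2}
$$

Now let $\mathcal L$ be any space of quadratic forms on a finite dimensional real space $E$. If $q\in\mathcal L$ is nonnegative on a subspace $E'$, then its zeros in $E'$ form a subspace. We call the passage to this subspace a *cut*, and call the cut *proper* if the dimension drops. The *depth* of $\mathcal L$ is the largest number of successive proper cuts starting from $E$.

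Cuts are steps of facial reduction [1], and chains of faces are a known obstruction to small semidefinite lifts [4]. The next lemma applies the argument of [8, Proposition 2.3.6] along such a chain, in a form that permits limits.

**Lemma 1.** *If $\mathcal L$ contains a positive definite form, then $\nu(\mathcal L_+)\ge\operatorname{depth}\mathcal L$. More generally, $\nu(\mathcal L'_+)\ge\operatorname{depth}\mathcal L$ for every space $\mathcal L'$ of forms on $E$ with the following property: there are invertible linear maps $D_\varepsilon$ such that each $q\in\mathcal L$ is a limit, as $\varepsilon\to0$, of forms $q_\varepsilon(D_\varepsilon\,\cdot)$ with $q_\varepsilon\in\mathcal L'$.*

*Proof.* Fix $\tau\ge1$ and a sequence of $N$ proper cuts. We construct $z,h_1,\dots,h_N\in\mathcal L$ such that, with $x=z+\sum_sh_s$:

(i) $z+\sum_st_sh_s$ is positive definite for all $t\in[0,2\tau+1]^N$;

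(ii) each form $x-(1+1/\tau)h_s$ takes a negative value.

For $N=0$, let $z$ be positive definite. Otherwise let $q$ make the first cut, with zero set $E_1$. By induction there are $z',h_2,\dots,h_N\in\mathcal L$ whose restrictions to $E_1$ have the two properties. Put $z=z'+\lambda q$ and $h_1=\mu q$.

A form that is positive definite on $E_1$ becomes positive definite on $E$ when a large multiple of $q$ is added. Since (i) need only be checked at the vertices of the cube, it holds for large $\lambda$ and all $\mu\ge0$. Condition (ii) persists for $s\ge2$, because $q$ vanishes on $E_1$. For $s=1$ it holds when $\mu$ is large.

Both conditions are open and invariant under changes of variables in $E$. Hence they can also be satisfied in $\mathcal L'$. Let $F$ be a barrier for $\mathcal L'_+$ with parameter $\nu$, and put $\phi_s(t)=F(x+th_s)$ for $0\le t\le2\tau$. By (1),

$$
\phi_s''(t)\ge(t+1+1/\tau)^{-2},\qquad \phi_s'(\tau)\le\nu/\tau.
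$$

Integration over $[0,\tau]$ gives $-\phi_s'(0)\ge1-(\nu+2)/\tau$. Using (1) again,

$$
\nu\ge F'(x)[z-x]=-\sum_s\phi_s'(0)\ge N\left(1-\frac{\nu+2}{\tau}\right).
$$

Now let $\tau\to\infty$. □

### 2.1 Examples

**Example 1.** Let $c_1,\dots,c_r$ be a Jordan frame. The $rm$ nonnegative forms $\langle c_i,S_a^2\rangle$ make successive proper cuts, because each is the only one that is nonzero when $S_a=c_i$ and the other variables vanish. Therefore

$$
\nu(\mathcal P_m(\mathbb A))\ge\operatorname{depth}\mathcal L_m(\mathbb A)\ge rm.
$$

Equality holds for $m=1$ and for $r=1$, where the cone is symmetric of rank $rm$. It holds for $r=2$ by the barrier of [6], applied to squares of affine functions of $m-1$ variables.

**Example 2.** Let $\mathbb A=\mathcal H_3(\mathbb R)$ and $m=2$, and call the variables $S$ and $T$. Cut first by $(S^2)_{33}$ and $(T^2)_{11}$. On the remaining subspace,

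$$
(S\circ T)_{22}=S_{22}T_{22},\qquad 2(S\circ T)_{13}=S_{12}T_{23}.
$$

Combining these with $(S^2)_{22}+(T^2)_{22}$, we can cut by $(S_{22}-T_{22})^2+(S_{12}-T_{23})^2$. The two displayed products have now become squares, and each gives a further cut. Finally we cut by $S_{11}^2$ and $T_{33}^2$. Hence $\nu\ge7$, whereas $rm=6$.

## 3 Matrices of Large Order

In Example 2 we identified parts of two matrices, and then removed the common entries one at a time. With many matrices, this can be repeated with changing partners.

**Theorem 2.** *Let $r\ge3$, $n=\lfloor m/2\rfloor$ and $p_0=\lceil r/2\rceil$. Then*

$$
\operatorname{depth}\mathcal L_m(\mathbb A)\ge rm+\sum_{p=1}^r\max(0,\,n-|p-p_0|)\,\min(p-1,\,r-p). \tag{3}
$$

*Proof.* We say that a matrix is supported on a set of indices if its other rows and columns vanish. The cut $(S^2)_{pp}$ removes the index $p$ from the support of $S$. We call this *trimming*.

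Suppose that two variables $S$ and $T$ range freely over the Hermitian matrices supported on $\{1,\dots,p\}$ and $\{p,\dots,r\}$, respectively. Put $w=\min(p,r+1-p)$. The supports meet only in $p$, so for $0\le i<w$ the form

$$
q_i=\operatorname{Re}(S_{p-i,p}T_{p,p+i})
$$

is a multiple of $\operatorname{Re}(S\circ T)_{p-i,p+i}$. Consequently we may cut by

$$
(S^2)_{pp}+(T^2)_{pp}-2\sum_{i=0}^{w-1}q_i.
$$

Indeed, this form is the sum of the terms $|S_{p-i,p}-T_{p+i,p}|^2$ and of the squared moduli of the other entries in the two $p$th columns. After this cut $q_i=|S_{p-i,p}|^2$, so the $q_i$ make $w$ more proper cuts.

We call these $w+1$ cuts a *meeting at $p$*. A meeting has the same effect as trimming $p$ from both matrices, but it uses $w-1=\min(p-1,r-p)$ additional cuts.

Name $2n$ of the variables $S_1,\dots,S_n,T_1,\dots,T_n$, and go through the pairs $(u,v)\in\{1,\dots,n\}^2$ in lexicographic order. Whenever $p=p_0+u-v$ lies in $\{1,\dots,r\}$, trim $S_u$ to $\{1,\dots,p\}$, trim $T_v$ to $\{p,\dots,r\}$, and let them meet at $p$. This is possible because the meeting indices of each $S_u$ strictly decrease, and those of each $T_v$ strictly increase. At the end, trim all remaining indices.

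Trimming alone would have taken $rm$ cuts, and there are $\max(0,n-|p-p_0|)$ meetings at $p$. This proves (3). □

**Corollary 3.** *We have $\nu(\mathcal P_m(\mathbb A))=rm$ if and only if $m=1$ or $r\le2$. If $m\ge r$, then*

$$
\frac{mr^2}{12}\le\operatorname{depth}\mathcal L_m(\mathbb A)\le\nu(\mathcal P_m(\mathbb A))\le3mr^2.
$$

*Proof.* By Example 1 we may assume $m\ge2$ and $r\ge3$. The term $p=p_0$ in (3) is then positive, and the first claim follows from Lemma 1.

Put

$$
W=\sum_p\min(p-1,r-p),\qquad W'=\sum_p|p-p_0|\min(p-1,r-p).
$$

For $r=2h+1$ we have $W=h^2$ and $W'=h(h^2-1)/3$. For $r=2h$ we have $W=h(h-1)$ and $W'=(2h-1)W/6$. In both cases $W\ge r(r-2)/4$ and $W'\le(r-1)W/6$. If $m\ge r$, then the right-hand side of (3) is at least

$$
rm+nW-W'\ge rm+\frac{(m-1)r(r-2)}{12}\ge\frac{mr^2}{12}.
$$

The remaining inequalities are Lemma 1 and (2). □

## 4 Matrices of Arbitrary Order

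For fixed $m$ the bound (3) is linear in $r$, so another construction is needed. In this section $\mathbb F$ is $\mathbb R$, $\mathbb C$ or $\mathbb H$, and all coefficient matrices are real.

We first show that one auxiliary matrix can impose several equations of the form $ASB=0$ on a variable $S$. Eliminating an auxiliary variable to create an interaction is also the principle of the mediator gadgets of [9]. Here the elimination is exact.

**Lemma 4.** *Let $\mathcal K_1,\dots,\mathcal K_{m'}$ be subspaces of $\mathcal H_n(\mathbb F)$, each defined by at most $\rho$ equations of the form $ASB=0$. If $m\ge2m'$ and $r\ge2(\rho+1)n$, then the depth of $\mathcal L_m(\mathcal H_r(\mathbb F))$ is at least the depth of the restriction of $\mathcal L_{m'}(\mathcal H_n(\mathbb F))$ to $\mathcal K_1\times\dots\times\mathcal K_{m'}$.*

*Proof.* Consider one subspace $\mathcal K$, with equations $A_\gamma SB_\gamma=0$ for $\gamma=1,\dots,\rho$. Put $G_\gamma=A_\gamma^\top A_\gamma$ and $H_\gamma=B_\gamma B_\gamma^\top$. After scaling the $B_\gamma$, we may assume that $H_0=I-\sum_{\gamma\ge1}H_\gamma$ is positive semidefinite. Put $G_0=0$.

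There are real matrices $N_0,\dots,N_\rho\succcurlyeq0$ and numbers $c_0,\dots,c_\rho$ with

$$
\sum_{\beta=0}^{\rho}\frac{N_\beta}{\beta+\gamma+1}=c_\gamma I-G_\gamma\qquad(\gamma=0,\dots,\rho). \tag{4}
$$

To obtain them, solve (4) with all $c_\gamma=0$, using the invertibility of the Hilbert matrix, and then add a large multiple of $I$ to each $N_\beta$.

Choose two groups of $\rho+1$ blocks of $n$ coordinates in $\mathbb R^r$, all disjoint. Let $V$ be the $r\times n$ matrix with blocks $H_0^{1/2},\dots,H_\rho^{1/2}$ in the first group and zeros elsewhere. Let $W$ similarly have blocks $N_0^{1/2},\dots,N_\rho^{1/2}$ in the second group. Then $V^\top V=I$ and $V^\top W=0$. Let $R$ be diagonal, with entries $\gamma+\frac12$ on block $\gamma$ of either group and entries $1$ elsewhere. Finally, put

$$
Q=WV^\top+VW^\top,\qquad P=V\Big(\sum_\gamma c_\gamma H_\gamma\Big)V^\top.
$$

Take two variables $\hat S,T\in\mathcal H_r(\mathbb F)$. The cut $\langle I-VV^\top,\hat S^2\rangle$ leaves exactly the matrices $\hat S=VSV^\top$ with $S\in\mathcal H_n(\mathbb F)$. On this subspace consider

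$$
q=\langle P,\hat S^2\rangle-2\langle Q,\hat S\circ T\rangle+\langle R,T^2\rangle.
$$

With $Y=Q\hat S+\hat SQ=WSV^\top+VSW^\top$, the last two terms of $q$ are

$$
-\langle Y,T\rangle+\frac12\sum_{i,j}(R_{ii}+R_{jj})|T_{ij}|^2.
$$

Their unique minimizer is the Hermitian matrix $T_{ij}=Y_{ij}/(R_{ii}+R_{jj})$. Hence, by (4),

$$
\min_Tq=\sum_\gamma c_\gamma\langle H_\gamma,S^2\rangle-\sum_{\beta,\gamma}\frac{\operatorname{Re}\operatorname{tr}(N_\beta SH_\gamma S)}{\beta+\gamma+1}
=\sum_{\gamma=1}^\rho\|A_\gamma SB_\gamma\|^2.
$$

Thus $q$ makes a cut. After it, $S$ ranges over $\mathcal K$, and $T$ is a linear function of $S$.

Conjugating the construction by a real orthogonal matrix, we may assume that $V$ embeds $\mathbb R^n$ as the first $n$ coordinates. Do this for each $\mathcal K_a$ with its own pair of variables, and cut the unused variables to zero. The resulting subspace is parametrized by $\prod_a\mathcal K_a$, and on it $S_a\circ S_b$ is the leading block of $\hat S_a\circ\hat S_b$. Every sequence of cuts on $\prod_a\mathcal K_a$ can therefore be appended. □

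Next we construct a system of equations whose solution space has large depth. It shifts the $j$th column of a matrix by $j$ places, using the edges of a de Bruijn graph [2]. The triangular structure that results is akin to Strassen's degeneration of matrix multiplication to a diagonal tensor [13].

**Lemma 5.** *Let $g\ge2$ be a power of two, let $k\ge7$ be odd, and put $L=\lceil\log_gk\rceil$. There is a system in $6g$ unknowns $M_a\in\mathbb F^{k\times k}$, consisting of $2g$ equations of the form $M_b=FM_a$ and one of the form $\sum_aM_aB_a=0$, on whose solution space the span of the forms $\operatorname{Re}(M_aM_b^*)_{xy}$ has depth at least $gk^2/(8L)$.*

*Proof.* Put $l=\lfloor k/(2L)\rfloor$. Since $k\ge2L$, we have $k/(4L)\le l\le k/2$. Number rows and columns from $0$, and read row indices modulo $k$. For $0\le e<g$, let $F_e$ be the permutation matrix that moves coordinate $x$ to $gx+e$. If $j<l$ has base $g$ digits $e_1,\dots,e_L$, the most significant first, then $F_{e_L}\cdots F_{e_1}$ moves $x$ to $g^Lx+j$.

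The unknowns form $g$ pairs $(U,V)$ and $2g$ pairs $(Y,Z)$. Each pair of the second kind is subject to one equation $Z=F_eY$, so its columns can carry out $k$ separate multiplications by $F_e$.

For every pair $(U,V)$ and every $j<l$, we require column $j$ of $V$ to be $F_{e_L}\cdots F_{e_1}$ times column $j$ of $U$. This takes $glL\le gk/2$ multiplications in total. If $n_e$ of them are by $F_e$, then

$$
\sum_e\lceil n_e/k\rceil\le g+g/2\le2g,
$$

so each multiplication can be given its own column in a pair $(Y,Z)$. The multiplications are connected to one another, and to $U$ and $V$, by equalities between columns. All unused columns are set to zero. Together these conditions form one equation $\sum_aM_aB_a=0$.

The solutions are freely parametrized by the first $l$ columns of the matrices $U$. After relabeling the rows of each $U$ by $x\mapsto g^Lx$, we have

$$
V_{x+j,j}=U_{xj}\qquad(0\le j<l).
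$$

Fix a pair $(U,V)$. Remove the rows $x=0,\dots,l-1$ of $U$ by the cuts $(UU^*)_{xx}$. Then go through the positions $(x,j)$ with $l\le x<k$ and $0\le j<l$ in lexicographic order, cutting by

$$
\operatorname{Re}(UV^*)_{x,x+j}=\sum_{i=0}^{l-1}\operatorname{Re}\big(U_{xi}\,\overline{U_{x+j-i,i}}\big).
$$

For $i<j$ the first factor has already been removed. For $i>j$ the second has, since $0\le x+j-i<x$. The form therefore equals $|U_{xj}|^2$, and it makes a proper cut that removes just this entry. Over all pairs we obtain at least $g(k-l)l\ge gk^2/(8L)$ proper cuts. □

**Theorem 6.** *There is an absolute constant $c>0$ such that, for every simple Euclidean Jordan algebra $\mathbb A$ of rank $r\ge2$ and every $m\ge2$,*

$$
\frac{c\,mr^2}{\lceil\log_mr\rceil}\le\operatorname{depth}\mathcal L_m(\mathbb A)\le\nu(\mathcal P_m(\mathbb A))\le3mr^2.
$$

*Proof.* Only the first inequality remains to be proved. For bounded $r$ it follows from Example 1. We may therefore assume that the largest odd integer $k\le r/2442$ is at least $7$. In particular, $\mathbb F$ is associative. We realize the system of Lemma 5 by means of Lemma 4.

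*Case $m<72$.* Take $g=2$. Add to the twelve unknowns a $12k\times k$ unknown $M_0$, with the equation stating that $M_0$ consists of $M_1,\dots,M_{12}$ stacked vertically. Put

$$
M=\operatorname{diag}(M_0,\dots,M_{12}),\qquad S=\begin{pmatrix}0&M\\M^*&0\end{pmatrix}\in\mathcal H_{37k}(\mathbb F).
$$

The zero pattern of $S$ is described by 26 equations $ASB=0$, one for each block row. Each of the six remaining equations has the form $\sum_aA_aM_aB_a=0$. This can be written as

$$
\begin{pmatrix}A_0&\cdots&A_{12}\end{pmatrix}M\begin{pmatrix}B_0\\ \vdots\\ B_{12}\end{pmatrix}=0,
$$

which is again of the form $ASB=0$. Lemma 4 applies with $m'=1$ and $\rho=32$, since $66\cdot37k=2442k\le r$. The matrix $S^2$ contains $M_0M_0^*$, whose blocks are all the products $M_aM_b^*$.

*Case $m\ge72$.* Let $g$ be the largest power of two with $36g\le m$. View elements of $\mathcal H_{4k}(\mathbb F)$ as $4\times4$ block matrices. For each of the $6g$ unknowns take three variables $S_a,S_a',S_a''$. Restrict them so that their only nonzero blocks on or above the diagonal are, respectively, $M_a$ in position $(1,3)$, $M_a'$ in position $(2,3)$, and $M_a''$ in position $(1,4)$. Lemma 4 applies with $m'=18g$ and $\rho=4$.

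The $(1,2)$ block of $2S_a\circ S_b'$ is $M_a(M_b')^*$, and the $(3,4)$ block of $2S_a\circ S_b''$ is $M_a^*M_b''$. We can therefore cut by $\|M_a-M_a'\|^2$ and $\|M_a-M_a''\|^2$. After these cuts, the real parts of all entries of $M_aM_b^*$ and $M_a^*M_b$ are available forms. The former products give the cuts $\|M_b-FM_a\|^2$, and the latter give $\|\sum_aM_aB_a\|^2$. Thus we reach the solution space of Lemma 5.

In both cases the depth is at least $gk^2/(8L)$. Also $m<72g\le g^8$, so $L\le8\lceil\log_mr\rceil$. Since $k\ge r/4884$, the theorem follows. □

In particular, for each fixed $\delta>0$, the optimal parameter has order exactly $mr^2$ throughout the range $m\ge r^\delta$, with constants depending on $\delta$.

## 5 Application to Vector-valued Functions

Let $f_1,\dots,f_m$ be linearly independent real valued functions. As in [11], let $\Sigma_{\mathbb A}$ be the cone generated by the squares of the functions $G=\sum_aS_af_a$, where $S_a\in\mathbb A$. Its dual is $\mathcal L'_+$, where $\mathcal L'$ consists of the forms $\ell(G\circ G)$ with $\ell$ a linear functional. A suitable sum of point evaluations of $\|G\|^2$ is a positive definite member of $\mathcal L'$. As in Section 2, it follows that $\Sigma_{\mathbb A}$ is proper in $\operatorname{span}\{f_af_b\}\otimes\mathbb A$.

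Linear relations among the products $f_af_b$ make $\mathcal L'$ smaller than $\mathcal L_m(\mathbb A)$, and this might permit a much better barrier. For analytic systems it does not.

**Theorem 7.** *Let $\mathbb A$ be a simple Euclidean Jordan algebra of rank $r\ge3$. Let $f_1,\dots,f_m$, with $m\ge2$, be linearly independent real analytic functions on a connected open subset of $\mathbb R^n$. Then, with an absolute constant $c'>0$,*

$$
\max\left(rm+1,\ \frac{c'mr^2}{\log r}\right)\le\nu(\Sigma_{\mathbb A})\le3mr^2.
$$

*If the $f_a$ are all the monomials of degree at most $d$, where $d\ge1$ and $n\ge2dr$, then $\nu(\Sigma_{\mathbb A})\ge mr^2/24$.*

*Proof.* The upper bound is again given by the log-determinant barrier. For the lower bounds we use the second part of Lemma 1, with scalings by convex weights as in toric degenerations [14].

By analyticity, the functions are independent on an open ball. Choose $m$ points in the ball at which their evaluation matrix is invertible. The ball is analytically diffeomorphic to $\mathbb R^n$, so interpolation gives an analytic curve in it through these points. The restrictions to the curve are independent, and hence their Wronskian is nonzero somewhere. After a change of basis and of indexing, we may assume that along the curve

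$$
f_a(t)=t^a+O(t^m)\qquad(a=0,\dots,m-1).
$$

For $0\le j\le2m-2$, the coefficient of $t^j$ in $G\circ G$ is $\sum_{a+b=j}S_a\circ S_b$, plus terms with $a+b<j$. Replace $S_a$ by $\varepsilon^{(m-a)^2}S_a$. The exponent is strictly decreasing and strictly convex in $a$. Hence the lowest power of $\varepsilon$ in this coefficient occurs only for $\{a,b\}=\{\lfloor j/2\rfloor,\lceil j/2\rceil\}$.

Dividing by that power, we obtain all forms $\langle X,S_a^2\rangle$ and $\langle X,S_a\circ S_{a+1}\rangle$ as limits. Their span contains the direct sum of $\lfloor m/2\rfloor$ copies of $\mathcal L_2(\mathbb A)$ and, if $m$ is odd, one copy of $\mathcal L_1(\mathbb A)$. Cuts in different summands can be concatenated. By Theorems 2 and 6, each copy of $\mathcal L_2(\mathbb A)$ has depth at least $2r+1$ and at least $cr^2/\lceil\log_2r\rceil$. With Example 1, this proves the first claim.

For the second, homogenize, and index the monomials by $\alpha\in\mathbb N^{n+1}$ with coordinate sum $d$. Replace $S_\alpha$ by $\varepsilon^{\|\alpha\|_2^2}S_\alpha$. Suppose that $\alpha-\alpha'$ is zero or a difference $e_i-e_j$ of unit vectors. In the coefficient of $x^{\alpha+\alpha'}$, the term $S_\eta\circ S_{\eta'}$ has the exponent

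$$
\tfrac12\|\alpha+\alpha'\|_2^2+\tfrac12\|\eta-\eta'\|_2^2.
$$

Here $\eta-\eta'$ has coordinate sum zero and is congruent to $\alpha-\alpha'$ modulo $2$. The exponent is therefore minimal only for $\{\eta,\eta'\}=\{\alpha,\alpha'\}$, and all forms $\langle X,S_\alpha\circ S_{\alpha'}\rangle$ are limits.

Group the monomials according to the value of $\alpha-e_i$, where $i$ is the first index with $\alpha_i>0$. A group of size $s$ contributes a direct summand $\mathcal L_s(\mathbb A)$ to the space of limits. The number of groups is at most

$$
\binom{n+d-1}{d-1}=\frac{dm}{n+d}\le\frac m{2r}.
$$

So at least $m/2$ monomials lie in groups of size at least $r$. Corollary 3, applied to these groups, gives depth at least $mr^2/24$. □

These bounds also limit the simplification of semidefinite characterizations, even when the multiplication is allowed to change.

**Corollary 8.** *If $\mathcal P_m(\mathbb A)$ or $\Sigma_{\mathbb A}$ is the sum of squares cone of a bilinear map $A\times A\to B$ of finite dimensional spaces, then $\dim A$ satisfies the corresponding lower bounds of Corollary 3, Theorem 6 and Theorem 7, under the same hypotheses.*

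*Proof.* The dual cone consists of the functionals $\ell$ for which the form $a\mapsto\ell(a\diamond a)$ is nonnegative, where $\diamond$ is the given map. After the common kernel of these forms is factored out, the log-determinant barrier has parameter at most $\dim A$. □

For $\mathbb A=\mathcal H_r(\mathbb R)$, every sum of Jordan squares is also a sum of Cracovian squares. Under the hypotheses of Theorem 7, the Cracovian cone therefore certifies at least as many positive semidefinite matrix functions, while its parameter $rm$ is smaller than that of any barrier for the Jordan cone, by a factor at least $c'r/\log r$.

## 6 Conclusion

The reduction from dimension to rank found in [6] extends to no simple Euclidean Jordan algebra of rank at least three once $m\ge2$. This is a statement about barrier parameters, and it does not exclude algorithms that are fast for other reasons.

Two questions remain open. For fixed $m\ge2$, our bounds differ by a factor of order $\log r$, which comes from the $L$ multiplications used for each shift in Lemma 5. We do not know whether this loss is inherent. We also do not know the exact parameter in any case with $m\ge2$ and $r\ge3$. For the smallest one, $\mathcal P_2(\mathcal H_3(\mathbb R))$, it lies between $7$ and $12$.
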